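# How Much Relative Error Can Nesterov's Accelerated Proximal Gradient Method Tolerate? A Transition at $L=2B$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nesterov's accelerated proximal gradient method for $f+g$, where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is convex. The step size is $1/B$ with $16\mu\le B\le L$, and every step passes the line search test with constant $B$. The gradient error is at most $\epsilon$ times the length of the step. For the standard constant momentum, we show that the threshold on $\epsilon$ for guaranteed convergence is, up to absolute constants,
$$\sqrt{\mu B}+(2B-L)_+\,(\mu/B)^{1/4}.$$
Below a constant multiple of this level the rate is accelerated and linear, with no additive error. For $L\ge4B$ we find the threshold exactly. Finally, with $\kappa=B/\mu$, no rule for choosing momentum coefficients in $[0,1]$ keeps the accelerated rate when $\epsilon/B\gg\kappa^{-1/4}\sqrt{\ln\kappa}$.

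**2020 Mathematics Subject Classification:** Primary 90C25; Secondary 65K05, 90C60. **Keywords:** inexact proximal gradient, relative error, line search, cycles.

## 1 Introduction

The draft [1] measures the gradient error of a proximal gradient step $y\mapsto x$ against the length of that step:
$$\|\nabla f(y)-\tilde\nabla f(y)\|\le\epsilon\|x-y\|.$$
Its operators allow any constant $B$ that passes the test $D_f(x,y)\le\frac B2\|x-y\|^2$, where $D_f$ is the Bregman divergence. Its convergence result, Proposition 3.13, takes $B=L$. It gives a linear rate up to an additive term when $\epsilon<\sqrt{\mu L}$.

Is $\sqrt{\mu L}$ the right level, and is the additive term needed? **The answer changes sharply at $L=2B$.** Let $\epsilon_*$ be the supremum of the levels $\epsilon$ at which every run converges, for every problem with constants $\mu,L$.

**Theorem 1.1.** *Let $B\le L$ and $\kappa=B/\mu\ge16$. Use step size $1/B$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and consider runs in which every step passes the test. Put*
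$$\mathcal E=\Big(\mu B+(2B-L)_+^2\,\kappa^{-1/2}\Big)^{1/2}.$$

(i) *If $\epsilon\le\mathcal E/400$, the objective gap is $O\big((1-\frac1{4\sqrt\kappa})^k\big)$.*

(ii) *If $\epsilon\ge23\,\mathcal E$, some run with $g=0$ in dimension at most three does not converge.*

(iii) *If $L\ge4B$, then $\epsilon_*=\sqrt{\mu B}\,\big(1-\frac34\kappa^{-1/2}+\frac14\kappa^{-1}\big)$.*

At $B=L$, the threshold therefore has order $L^{3/4}\mu^{1/4}$, and the additive term disappears. For $L\ge2B$, the order $\sqrt{\mu B}$ cannot be improved, and for $L\ge4B$ neither can its leading constant $1$.

Part (i) also holds in expectation for random, possibly biased, errors (Definition 2.3). With one more dimension and a polyhedral $g$, the counterexamples can be started from rest as in [1]. Theorem 4.4 gives a lower bound for variable momentum in $[0,1]$.

**Earlier work.** For $g=0$ and small $\delta=\epsilon/B$, the error condition is essentially relative gradient noise of level $\delta$. Acceleration for $\delta=O(\kappa^{-1/2})$ appears in [5, 13]. Recent methods designed for this noise tolerate $\delta=O(\kappa^{-1/4})$ [11, 14], and the same scale appears in the relative stopping rule of Catalyst [9]. So the exponent $1/4$ is known as a sufficient condition for other methods. The lower bound of [12] covers all linear-span methods, but it excludes acceleration only when $\delta\ln\kappa\to\infty$. Composite methods with relative errors are studied in [2, 4, 8]. In [8], room for the error is made by taking a shorter step than the test allows.

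Our contribution is a pair of matching bounds for the unmodified composite method, uniform in $L/B$, and the transition they reveal. Cycles were used against the heavy-ball method in [6, 7]. Our three-dimensional example builds on the polygon construction of [6]. The results concern Nesterov's method rather than all first-order methods, and the absolute constants are not optimized.

## 2 Preparations

We write $a_+=\max(a,0)$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We identify $\mathbb C$ with the Euclidean plane. Letters (a), (b), … label intermediate results, which are stated at the start of a proof and verified at its end.

### 2.1 Definitions

**Assumption 2.1.** *$F=f+g$ on $\mathbb R^n$, where $g$ is proper, closed and convex, and $f$ is differentiable with $\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$. The constant $B$ satisfies $0<\mu<B\le L$.*

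Divide $F$ by $B$ and translate. **From now on $B=1$, the minimizer is $0$, and $F(0)=0$.** Thus $\mu,L,\delta$ stand for $\mu/B,L/B,\epsilon/B$. Define
$$m_y(x)=g(x)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2,\qquad T(y)=\operatorname{argmin}m_y .$$

**Definition 2.2 ($\delta$-step).** *A pair $(y,x)$ is a $\delta$-step if $x=\operatorname{prox}_g(y-\nabla f(y)+e)$ for some $e$ with $\|e\|\le\delta\|x-y\|$, and*
$$D_f(x,y)\le\tfrac12\|x-y\|^2.\tag{2.1}$$

The test (2.1) uses the true gradient, as in [1]. It holds automatically when $L=1$.

**Definition 2.3 (mean $\delta$-step).** *A square-integrable random pair $(y,x)$ is a mean $\delta$-step if (2.1) holds almost surely and*
$$\mathbb E\big[m_y(x)-m_y(T(y))\big]\le\tfrac{\delta^2}2\,\mathbb E\|x-y\|^2.\tag{2.2}$$

### 2.2 Basic inequalities

We use the standard bound [10, Theorem 2.1.5]
$$D_f(x,y)\ge\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{2.3}$$

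**Lemma 2.4 (proximal gradient inequality with its slack).** *For $y\in\mathbb R^n$ and $x\in\operatorname{dom}g$, put*
$$G=y-x,\qquad w=x-T(y),\qquad s=G+w-\nabla f(y),$$
$$\eta=\tfrac12\|G\|^2-D_f(x,y),\qquad \chi=m_y(x)-m_y(T(y))-\tfrac12\|w\|^2.$$
*Then $\chi\ge0$, and for every $z$,*
$$g(z)\ge g(x)+\langle s,z-x\rangle-\chi,\tag{2.4}$$
$$F(x)+\eta+D_f(z,y)\le F(z)+\langle G+w,x-z\rangle+\tfrac12\|G\|^2+\chi.\tag{2.5}$$

*Proof.* Optimality of $T(y)$ gives $s\in\partial g(T(y))$. Expanding $m_y$ gives $\chi=g(x)-g(T(y))-\langle s,w\rangle$. These two facts imply $\chi\ge0$ and (2.4). To obtain (2.5), add the identity
$$f(z)-f(x)=\langle\nabla f(y),z-x\rangle+D_f(z,y)-D_f(x,y).\qquad\square$$

### 2.3 Discussion

Suppose $x=\operatorname{prox}_g(y-\nabla f(y)+e)$. Then $e\in\partial m_y(x)$, so strong convexity gives
$$m_y(x)-m_y(T(y))\le\|e\|\|w\|-\tfrac12\|w\|^2.$$
Hence (2.2) follows from either of the conditions
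$$\mathbb E\|e\|^2\le\delta^2\,\mathbb E\|G\|^2,\qquad\mathbb E\big[\|e\|\|w\|\big]\le\delta\,\mathbb E\big[\|G\|\|w\|\big].$$
In particular, every $\delta$-step is a mean $\delta$-step. We prove convergence for mean steps and build counterexamples from deterministic steps.

The second condition is the stochastic error condition of [1, Lemma 2.14] at the reference point $z=T(y)$. The convergence proof in [1] uses it at a different reference point, and we do not treat the case where it is known only there.

## 3 The inexact accelerated proximal gradient algorithm

Fix $\alpha,\nu$ with $\alpha\nu=\mu$ and $0<\alpha\le\nu\le\frac14$. Put
$$\beta=\frac{(1-\alpha)(1-\nu)}{1-\mu},\qquad\gamma=1-\beta,\qquad\xi=(2-L)_+,\qquad\Theta=\sqrt{\nu(\nu+\xi^2)}.$$
Then
$$\nu\le\gamma\le2\nu,\qquad(1-\mu)\beta\ge1-2\nu,\qquad\mu\le\nu^2,\qquad 0\le\xi\le1.\tag{3.1}$$
The standard choice is $\alpha=\nu=\sqrt\mu$. For this choice, $\Theta$ equals $\mathcal E/B$ from Theorem 1.1.

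**Definition 3.1 (runs).** *A $\delta$-run is a sequence $(x_k)_{k\ge-1}$ with $x_0\in\operatorname{dom}g$ such that, for all $k\ge1$,*
$$y_k=x_{k-1}+\beta(x_{k-1}-x_{k-2})\quad\text{and}\quad(y_k,x_k)\text{ is a }\delta\text{-step}.$$
*A mean $\delta$-run uses mean $\delta$-steps instead, and has $\mathbb E[F(x_0)+\|x_{-1}\|^2]<\infty$.*

This is [1, Definition 3.4] with $\alpha_k\equiv\alpha$ and $B$ in place of $L$, after eliminating $v_k$.

Let $G_k,w_k,s_k,\eta_k,\chi_k$ be the quantities of Lemma 2.4 for $(y_k,x_k)$. The test says that $\eta_k\ge0$. Also define
$$u_k=x_k-x_{k-1},\qquad r_k=x_k-(1-\alpha)x_{k-1},\qquad d_k=D_f(x_k,y_{k+1}),$$
$$\Phi_k=F(x_k)+\tfrac12\|r_k\|^2,\qquad S_k=\alpha F(x_k)+\tfrac\nu2\|r_k\|^2.$$
Since $G_k=\beta u_{k-1}-u_k$, we have
$$\langle G_k,u_k\rangle+\tfrac12\|G_k\|^2=\tfrac{\beta^2}2\|u_{k-1}\|^2-\tfrac12\|u_k\|^2.\tag{3.2}$$

### 3.1 Building the convergence proof

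The first lemma is the usual Lyapunov analysis, with its slack retained.

**Lemma 3.2 (descent).** *The following hold, (i) and (ii) for $k\ge1$ and (iii) for $k\ge0$.*

(i) $\Phi_k+S_{k-1}+\eta_k+(1-\alpha)d_{k-1}\le\Phi_{k-1}+\langle w_k,r_k\rangle+\chi_k$.

(ii) $F(x_k)+\frac12\|u_k\|^2\le F(x_{k-1})+\frac{(1-\mu)\beta^2}2\|u_{k-1}\|^2+\langle w_k,u_k\rangle+\chi_k$.

(iii) $\alpha\Phi_k\le S_k\le\nu\Phi_k$ *and* $\nu\|u_k\|^2\le8S_k$.

*Proof.* Average (2.5) at $z=x_{k-1}$ and $z=0$, with weights $1-\alpha$ and $\alpha$. This gives
$$\Phi_k+\eta_k+(1-\alpha)d_{k-1}\le(1-\alpha)F(x_{k-1})+\tfrac12\|r_k+G_k\|^2-\tfrac{\alpha\mu}2\|y_k\|^2+\langle w_k,r_k\rangle+\chi_k.$$
By the definition of $\beta$,
$$r_k+G_k=\alpha x_{k-1}+\beta u_{k-1}=(1-\nu)r_{k-1}+\nu\alpha y_k.$$
Convexity gives $\|r_k+G_k\|^2\le(1-\nu)\|r_{k-1}\|^2+\alpha\mu\|y_k\|^2$, which proves (i).

For (ii), use (2.5) at $z=x_{k-1}$, identity (3.2), and $d_{k-1}\ge\frac\mu2\beta^2\|u_{k-1}\|^2$.

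The first part of (iii) follows from $\alpha\le\nu$. For the second, $(1-\alpha)u_k=r_k-\alpha x_k$ and $F(x_k)\ge\frac\mu2\|x_k\|^2$ give $\nu(1-\alpha)^2\|u_k\|^2\le4S_k$. Now use $\alpha\le\frac14$. $\square$

Inequality (i) contains no multiple of $\|G_k\|^2$ with which to absorb the errors. When $L<2$, the next lemma recovers one from two consecutive steps.

**Lemma 3.3 (two-step inequality).** *Let $L<2$, $k\ge1$ and $\tau_k=\nabla f(y_{k+1})-\nabla f(y_k)$. Then*
$$\|G_k\|^2\le3\|\tau_k\|^2+4(\eta_k+d_k),\tag{3.3}$$
$$\tfrac\xi8\|\tau_k\|^2\le\|u_k\|^2-\tfrac12\|u_{k+1}\|^2-\tfrac{\beta^2}2\|u_{k-1}\|^2-\gamma\langle u_k,u_{k+1}\rangle+R_k,\tag{3.4}$$
*where $R_k=2\eta_k+2d_k+\frac2\xi d_{k-1}+\langle w_{k+1}-w_k,u_{k+1}\rangle+\chi_k+\chi_{k+1}$.*

*Proof.* Write $\tau=\tau_k$. We use three intermediate results.

(a) $-\langle\tau,G_k\rangle\ge\frac12\|G_k\|^2+\frac1{2L}\|\tau\|^2-\eta_k-d_k$.

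(b) $\langle\tau,u_k\rangle\ge\frac12\|G_k\|^2+\frac14\|\tau\|^2-\eta_k-d_k-\frac2\xi d_{k-1}$.

(c) $\langle G_{k+1}-G_k-\tau,u_{k+1}\rangle\ge-\langle w_{k+1}-w_k,u_{k+1}\rangle-\chi_k-\chi_{k+1}$.

Inequality (3.3) follows from (a), $L<2$, and $\|\tau\|\|G_k\|\le\|\tau\|^2+\frac14\|G_k\|^2$.

For (3.4), put $A=u_k-u_{k+1}$ and note that $\frac1{2L}+\frac14\ge\frac12+\frac\xi8$. Adding (a), (b) and (c) gives
$$\begin{aligned}
\tfrac\xi8\|\tau\|^2-R_k&\le\langle\tau,A-G_k\rangle-\tfrac12\|\tau\|^2-\|G_k\|^2+\langle G_{k+1}-G_k,u_{k+1}\rangle\\
&\underset{①}{\le}\tfrac12\|A-G_k\|^2-\|G_k\|^2+\langle G_{k+1}-G_k,u_{k+1}\rangle\\
&=\Big(\langle G_{k+1},u_{k+1}\rangle+\tfrac12\|A\|^2\Big)-\Big(\langle G_k,u_k\rangle+\tfrac12\|G_k\|^2\Big).
\end{aligned}$$
Step ① is Young's inequality. Since $G_{k+1}=A-\gamma u_k$, the first bracket equals $\frac12\|u_k\|^2-\frac12\|u_{k+1}\|^2-\gamma\langle u_k,u_{k+1}\rangle$. The second bracket is (3.2). This proves (3.4).

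**Proof of (a).** The function $\psi=D_f(\cdot,y_k)-D_f(\cdot,y_{k+1})$ is affine with gradient $\tau$, and $\psi(x_k)=\frac12\|G_k\|^2-\eta_k-d_k$. By (2.3), $\psi(y_k)\le-\frac1{2L}\|\tau\|^2$. Subtract the second value from the first.

**Proof of (b).** Put $p=\nabla f(y_k)-\nabla f(x_{k-1})$, so that $\|p\|^2\le2Ld_{k-1}$. Young's inequality gives
$$\|\tau+p\|^2\ge(1-\tfrac\xi2)\|\tau\|^2-(\tfrac2\xi-1)\|p\|^2.$$
Since $1-\xi/2=L/2$, inequality (2.3) yields
$$\psi(x_{k-1})\le d_{k-1}-\tfrac1{2L}\|\tau+p\|^2\le\tfrac2\xi d_{k-1}-\tfrac14\|\tau\|^2.$$
Subtract this from $\psi(x_k)$.

**Proof of (c).** Apply (2.4) at step $k$ with $z=x_{k+1}$, and at step $k+1$ with $z=x_k$. Their sum is $\langle s_{k+1}-s_k,u_{k+1}\rangle\ge-\chi_k-\chi_{k+1}$, which is (c). $\square$

For a mean $\delta$-run and a horizon $N\ge1$, define the finite quantities
$$\mathsf G=\sum_{k=1}^N\mathbb E\|G_k\|^2,\qquad\mathsf U=\sum_{k=0}^N\mathbb E\|u_k\|^2,\qquad\mathsf D=\sum_{k=1}^N\mathbb E[\eta_k+d_{k-1}],$$
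$$K=\mathbb E\Phi_0+\sum_{k=1}^N\mathbb E\big[\|w_k\|\|r_k\|+\chi_k\big]+\sum_{k=1}^{N-1}\mathbb E\big[\|w_{k+1}-w_k\|\|u_{k+1}\|\big].$$
The triangle inequality and (2.2) give, respectively,
$$\mathsf G\le(1+\beta)^2\mathsf U,\qquad\sum_{k=1}^N\mathbb E\big[\tfrac12\|w_k\|^2+\chi_k\big]\le\tfrac{\delta^2}2\mathsf G.\tag{3.5}$$

**Lemma 3.4 (summed inequalities).**

(i) $K\le2\,\mathbb E\Phi_0+51\,\delta^2\mathsf G/\nu$.

(ii) $(\nu+\xi^2)\,\mathsf G\le1222\,K$.

(iii) *Suppose $C\ge2$, and $K\le C\,\mathbb E\Phi_0$ for every mean $\delta$-run and every $N$. Then every mean $\delta$-run satisfies*
$$\mathbb E\Phi_k\le2C^2(1-\alpha/C)^k\,\mathbb E\Phi_0.$$

*Proof.* Summing Lemma 3.2(i) and using $S_N\le\Phi_N$ gives
$$\max_{j\le N}\mathbb E\Phi_j\le K,\qquad\sum_{k=0}^N\mathbb ES_k\le K,\qquad\mathsf D\le\tfrac43K.\tag{3.6}$$
With Lemma 3.2(iii), it follows that
$$\max_{j\le N}\mathbb E\|u_j\|^2\le8K,\qquad\nu\mathsf U\le8K,\qquad\nu\sum_{k=0}^N\mathbb E\|r_k\|^2\le2K.$$

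**Proof of (i).** By (3.5) and the Cauchy–Schwarz inequality,
$$K\le\mathbb E\Phi_0+5\sqrt2\,\delta\sqrt{\mathsf GK/\nu}+\tfrac{\delta^2}2\mathsf G.$$
The middle term is at most $K/2+25\delta^2\mathsf G/\nu$.

**Proof of (ii).** We have $\nu\mathsf G\le4\nu\mathsf U\le32K$, which settles the case $\xi=0$.

For $\xi>0$, sum (3.4) over $1\le k<N$ and take expectations. The terms on the right are bounded as follows.

- The second differences $\|u_k\|^2-\frac12\|u_{k+1}\|^2-\frac12\|u_{k-1}\|^2$ telescope to at most $8K$.
- The remaining terms in $u$ contribute at most $2\gamma\mathsf U\le32K$.
- The terms $R_k$ contribute at most $(2+2/\xi)\mathsf D+2K$.

The total is at most $48K/\xi$, so $\xi^2\sum_{1\le k<N}\mathbb E\|\tau_k\|^2\le384K$. Now (3.3) and $\mathbb E\|G_N\|^2\le32K$ give
$$\xi^2\mathsf G\le(1152+\tfrac{16}3+32)K\le1190K.$$

**Proof of (iii).** Every tail of a mean run is a mean run. Put $\Sigma_j=\sum_{k\ge j}\mathbb E\Phi_k$. By (3.6) and $S_k\ge\alpha\Phi_k$,
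$$\alpha\Sigma_j\le C\,\mathbb E\Phi_j,\qquad\mathbb E\Phi_k\le C\,\mathbb E\Phi_j\quad(j\le k).$$
The first inequality gives $\Sigma_{j+1}\le(1-\alpha/C)\Sigma_j$.

Let $M=\lceil1/\alpha\rceil$, so that $(1-\alpha/C)^{M-1}\ge\frac12$. For $k<M$ the claim follows from $\mathbb E\Phi_k\le C\,\mathbb E\Phi_0$. For $k\ge M$, average the second inequality over the last $M$ values of $j$:
$$\mathbb E\Phi_k\le\tfrac CM\Sigma_{k-M+1}\le C^2(1-\alpha/C)^{k-M+1}\mathbb E\Phi_0.\qquad\square$$

### 3.2 Admissible error levels

**Theorem 3.5 (convergence without an additive term).** *If $\delta\le\Theta/400$, every mean $\delta$-run satisfies*
$$\mathbb EF(x_k)\le\mathbb E\Phi_k\le32(1-\alpha/4)^k\,\mathbb E\Phi_0.$$

*Proof.* Lemma 3.4(i) and (ii) give $K\le2\,\mathbb E\Phi_0+\frac{51\cdot1222}{400^2}K$. The last coefficient is below $\frac12$. Apply Lemma 3.4(iii) with $C=4$. $\square$

The next result does not depend on $L$. Define
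$$\Gamma=1-(1-\mu)\beta^2,\qquad\delta_0=\frac{\Gamma}{2(1+\beta)}.$$
For $\alpha=\nu=\sqrt\mu$, direct substitution gives $\delta_0=\sqrt\mu\,(1-\frac34\sqrt\mu+\frac14\mu)$.

**Theorem 3.6 (a level valid for every $L$).** *Let $0<\theta<1$, $\delta\le(1-\theta)\delta_0$ and $C=512/\theta$. Every mean $\delta$-run satisfies $\mathbb E\Phi_k\le2C^2(1-\alpha/C)^k\,\mathbb E\Phi_0$.*

*Proof.* We may take $\delta=(1-\theta)\delta_0$. Put $\lambda=\delta(1+\beta)=(1-\theta)\Gamma/2\le1$. Then
$$\langle w_k,u_k\rangle+\chi_k\le\tfrac\lambda2\|u_k\|^2+\tfrac1\lambda\big(\tfrac12\|w_k\|^2+\chi_k\big).$$
By (3.5), the expectations of these terms sum to at most $\lambda\mathsf U$. Summing Lemma 3.2(ii) therefore gives
$$\tfrac{\theta\Gamma}2\mathsf U\le\mathbb E\big[F(x_0)+\tfrac12\|u_0\|^2\big]\le5\,\mathbb E\Phi_0.$$
By (3.1), $\Gamma\le4\nu$. Hence $\delta^2\mathsf G\le\Gamma^2\mathsf U/4\le10\nu\,\mathbb E\Phi_0/\theta$. Apply Lemma 3.4(i) and (iii). $\square$

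**Remark 3.7 (tuning the momentum).** Let $\kappa=1/\mu\ge16$ and $0<\delta\le1/1600$. Take
$$\nu=\max\big\{\sqrt\mu,\ \min\{400\delta,(400\delta/\xi)^2\}\big\},$$
where division by $\xi=0$ gives $+\infty$. By Theorem 3.5, $\mathbb E\Phi_k$ is then halved within $O\big(\sqrt\kappa+\kappa\min\{\delta,\delta^2/\xi^2\}\big)$ steps.

## 4 Larger errors defeat the method, and the test does not detect them

Every step in this section passes (2.1). A backtracking rule that starts at $B$ and increases it only when (2.1) fails, in the manner of [3], therefore never intervenes. Auxiliary symbols are local to each proof.

### 4.1 The case $L\ge4$

**Theorem 4.1 (exact threshold).** *If $L\ge4$, there is a problem on $\mathbb R$ with $g=0$ for which $x_k=(-1)^k$ is a $\delta_0$-run.*

*Proof.* Put $b=(1-\mu)(1+\beta)^2$. Let $h(x)=\frac b2x^2$ for $|x|\le1$, and $h(x)=b|x|-\frac b2$ otherwise. Then $f=\frac\mu2x^2+h$ is $\mu$-strongly convex, with smoothness constant $\mu+b\le4$.

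By symmetry it suffices to check the step from $y_1=1+2\beta$ to $x_1=-1$. Here $G_1=2(1+\beta)$, and
$$D_f(x_1,y_1)=\tfrac\mu2G_1^2+2b=\tfrac12G_1^2,\qquad G_1-f'(y_1)=\Gamma=\delta_0G_1.\qquad\square$$

### 4.2 The general case

Near $L=2$, a bad orbit must have almost no slack in Lemma 3.2. We construct one that travels around a circle while alternating between two heights.

**Theorem 4.2 (matching counterexample).** *For every $L\ge1$, there is a problem with $g=0$ and $n\le3$ that has a $23\Theta$-run with $\|x_k\|$ constant and positive.*

*Proof.* Put $\zeta=\sqrt{\nu+\xi^2}$, so that $\Theta=\zeta\sqrt\nu$. When $g=0$, the error of step $k$ is $e_k=\nabla f(y_k)-G_k$.

**Case 1: $\zeta>1/8$.** Take $f(x)=\frac\gamma2|x|^2$ on $\mathbb C$. Since $\mu\le\gamma\le\frac12$, Assumption 2.1 and the test hold. Choose $\omega$ with $1-\cos\omega=\gamma/(1+\beta)$, and let $x_k=e^{ik\omega}$. Then
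$$G_1=\gamma(1-i\sin\omega),\qquad e_1=\gamma\big(\beta(1-e^{-i\omega})+i\sin\omega\big).$$
Consequently,
$$|e_1|/|G_1|\le(1+\beta)|1-e^{i\omega}|=\sqrt{2\gamma(1+\beta)}\le\sqrt{8\nu}\le23\Theta.$$
The other steps are rotations of this one.

**Case 2: $\zeta\le1/8$.** For even $M\ge6$, put
$$\omega=2\pi/M,\qquad c=\cos\omega,\qquad s=\sin\omega,\qquad\lambda=2-2c.$$
The numbers $\sqrt\lambda=2\sin(\pi/M)$ decrease from $1$ to $0$, with consecutive ratios at least $3/4$. Since $\sqrt\nu\le\zeta$, we can fix $M$ such that
$$\frac{\sqrt\nu}{3\zeta}\le\sqrt\lambda\le\frac{\sqrt\nu}{2\zeta}.\tag{4.1}$$
In particular, $\lambda\le\frac14$ and $c\ge\frac78$. Put $\sigma=10\zeta^2$, and define $b>0$ by
$$\tfrac12(b^2-c)+\sigma=\zeta(1-c+2b^2).\tag{4.2}$$
Explicitly, $b^2=(c-2\sigma+2\zeta(1-c))/(1-4\zeta)\in(0,2]$.

On $\mathbb C\times\mathbb R$, let $Q(z,t)=(e^{i\omega}z,-t)$. For $k\in\mathbb Z$, define
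$$p_k=Q^k(1,b),\qquad x_k=Q^k\Big(\frac1\lambda-\frac{i\sigma}s,\ \frac b4\Big).$$
Let $P$ be the convex hull of the $p_k$, which is an antiprism. With $\rho=(1+\zeta)/2$, set
$$h(x)=\max_{p\in P}\Big\{\langle p,x\rangle-\frac\rho2\|p\|^2\Big\},\qquad f=\frac\mu2\|\cdot\|^2+h.$$
The function $h$ is the conjugate of a $\rho$-strongly convex function, so it is convex and $1/\rho$-smooth. Moreover,
$$\mu+1/\rho\le\zeta^4+2-\tfrac{16}9\zeta\le2-\xi\le L.$$
Thus Assumption 2.1 holds. Since $f$ is $Q$-invariant, its minimizer is $0$.

Let $\mathcal N$ be the normal cone of $P$ at $p_0$. It contains $p_0$, because all the $p_k$ have the same norm. The optimality condition in the definition of $h$ shows that
$$x-\rho p_0\in\mathcal N\quad\Longrightarrow\quad\nabla h(x)=p_0,\quad h(x)=\langle p_0,x\rangle-\tfrac\rho2\|p_0\|^2.\tag{4.3}$$
We use two intermediate results.

(a) $x_0-(\frac12-\zeta)p_0\in\mathcal N$.

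(b) $2x_0-x_{-1}-(\frac12+\zeta)p_0\in\mathcal N$.

*The gradient.* Combining (a) and (b) with weights $\gamma$ and $\beta$ gives $y_1-(\frac12+(1-2\gamma)\zeta)p_0\in\mathcal N$. Since $\gamma\le\frac1{32}$ and $p_0\in\mathcal N$, we also have $y_1-\rho p_0\in\mathcal N$. Hence $\nabla h(y_k)=p_{k-1}$ for every $k$.

*The error.* Put $H=u_0-u_1=(1-i\sigma\lambda/s,\ b)$. Then $G_1=H-\gamma u_0$ and $\|H\|\ge\|p_0\|\ge1$. Because $\|u_0\|=\|u_1\|$,
$$\|G_1\|^2=\beta\|H\|^2+\gamma^2\|u_0\|^2\ge\beta\|H\|^2.\tag{4.4}$$
We also have
$$\|u_0\|\le\|H\|/\sqrt\lambda,\qquad\|y_1\|\le\|x_0\|+\|u_0\|\le2\|H\|/\lambda,\qquad\lambda/s\le1.1\sqrt\lambda.$$
The error is $e_1=\mu y_1+(p_0-H)+\gamma u_0$. By (3.1), (4.1) and (4.4),
$$\begin{aligned}
\|e_1\|&\le\Big(\frac{2\nu^2}\lambda+11\zeta^2\sqrt\lambda+\frac{2\nu}{\sqrt\lambda}\Big)\|H\|\\
&\le\big(\tfrac{18}{64}+\tfrac{11}2+6\big)\Theta\|H\|\le13\,\Theta\|G_1\|.
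\end{aligned}$$

*The test.* By (a), implication (4.3) applies at $x'=x_0+\frac32\zeta p_0$. Smoothness of $h$, with $1/\rho\le2$, gives
$$h(x_0)\le\langle p_0,x_0\rangle-\tfrac\rho2\|p_0\|^2+\tfrac94\zeta^2\|p_0\|^2.$$
The tangent plane of $h$ at $y_0$ is $\langle p_{-1},\cdot\rangle-\frac\rho2\|p_0\|^2$. Direct computation gives $\langle p_0-p_{-1},x_0\rangle=\frac12\|p_0\|^2-\sigma$. Therefore
$$D_h(x_0,y_0)\le\big(\tfrac12+\tfrac94\zeta^2\big)\|p_0\|^2-10\zeta^2\underset{①}{\le}\big(\tfrac12-\nu\big)\|p_0\|^2\underset{②}{\le}\tfrac{1-\mu}2\|G_0\|^2.$$
Step ① uses $\|p_0\|^2\le3$ and $\nu\le\zeta^2$. Step ② uses (3.1), (4.4) and $\|G_0\|=\|G_1\|$. Adding $\frac\mu2\|G_0\|^2$ gives (2.1). By $Q$-invariance, the error bound and the test hold at every step.

**Proof of (a) and (b).** A vector $(A+iA',Z)$ belongs to $\mathcal N$ whenever
$$A\ge c/\lambda,\qquad|A'|s\le\tfrac{1+c}2,\qquad A(1-c)-|A'|s+2bZ\ge0.\tag{4.5}$$
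To see this, note that $s^2/\lambda=(1+c)/2$. The first two conditions therefore give $|\arg(A+iA')|\le\omega$. Among the $p_j$ with $j$ even, the inner product with the vector is then largest at $j=0$. Among odd $j$, it is largest at $j=1$ or $j=-1$. The third condition says that $j=0$ is at least as good as both.

For (a), we have
$$A=c/\lambda+\zeta,\qquad|A'|s=\sigma,\qquad Z=b(\zeta-\tfrac14).$$
The first two conditions hold, and the last expression in (4.5) equals $0$ by (4.2).

For (b), we have
$$A=c/\lambda+\tfrac12+\sigma-\zeta,\qquad A's=\tfrac{1+c}2-(2-c)\sigma>0,\qquad Z=b(\tfrac14-\zeta).$$
Again the first two conditions hold. By (4.2), the last expression equals $2(1-c)\sigma\ge0$. $\square$

Taking $\alpha=\nu=\sqrt\mu$ in Theorems 3.5, 3.6, 4.1 and 4.2 proves Theorem 1.1.

### 4.3 Starting from rest

The initialization $v_{-1}=x_{-1}$, $\alpha_0=1$ of [1] means that the first two steps have no momentum. It does not prevent these failures.

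**Proposition 4.3.** *Each example above extends to a problem with one more dimension and a polyhedral $g$, on which the method fails to converge after two initial steps without momentum. The constants $\mu,L,\beta,\delta$ are unchanged.*

*Proof.* Put $a=x_0-\nabla f(x_0)-x_1$. For large $W$, define
$$\hat f(x,t)=f(x)+\tfrac\mu2t^2,\qquad\hat g(x,t)=\iota_{[0,\infty)}(t)+\big(\langle a,x\rangle+W(t-\beta W/2)\big)_+,$$
where $\iota$ denotes the indicator function.

In each example, $\limsup_{\|x\|\to\infty}f(x)/\|x\|^2<\frac12$. Hence $\frac12\|x-x_0-a\|^2-f(x)$ has a minimizer $x_{\rm in}$, and it satisfies $x_{\rm in}-\nabla f(x_{\rm in})-a=x_0$. Set
$$t_1=\beta W,\qquad t_0=\frac{t_1+W}{1-\mu},\qquad t_{\rm in}=\frac{t_0+W}{1-\mu},\qquad t_k=0\quad(k\ge2).$$

The orbit is bounded. For large $W$, the affine expression in $\hat g$ is thus positive at $(x_0,t_0)$ and $(x_1,t_1)$, and negative at every $(x_k,0)$. Two exact steps without momentum then lead from $(x_{\rm in},t_{\rm in})$ to $(x_0,t_0)$ and on to $(x_1,t_1)$. Both pass the test for large $W$, since the last coordinate supplies slack at least $(1-\mu)W^2/2$.

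For $k\ge2$, the extrapolated last coordinate is nonpositive. The error $(e_k,0)$ therefore produces $(x_k,0)$. The extra coordinate can only lengthen the step and add slack to the test. $\square$

### 4.4 Variable momentum

At $L=1$, Remark 3.7 gives $O(\sqrt\kappa+\delta^2\kappa)$ steps per halving. We now show that no momentum rule with values in $[0,1]$ improves the second term by more than a logarithm. This includes rules that adaptively reset the momentum to zero.

**Theorem 4.4.** *Let $0<\delta\le1$, $L\ge1$ and $\kappa=1/\mu$. There are a quadratic problem on $\mathbb R^3$ with $g=0$ and a start $x_{-1}=x_0\ne0$ with the following property. For every rule $y_{k+1}=x_k+\beta_k(x_k-x_{k-1})$ with adaptively chosen $\beta_k\in[0,1]$, there are $\delta$-steps such that*
$$\|x_k\|\ge\tfrac12\|x_0\|\qquad\text{for all }k\le\frac{\delta^2\kappa}{2\cdot10^4\,\ln(10/\delta)}.$$

*Proof.* Put
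$$\sigma=\frac\delta{10},\quad\lambda=\frac{\sigma^2}4,\quad\ell=\frac\lambda{1+\lambda},\quad q=\lambda(1-2i\sigma),\quad J=\sigma+i,\quad M=\Big\lceil\frac{80}{\sigma^2}\ln\frac1\sigma\Big\rceil.$$
The stated range of $k$ satisfies $k(M+1)\mu\le\frac12$. If $\ell<\mu$, it contains no positive integer, so assume $\ell\ge\mu$.

On $\mathbb R\times\mathbb C$, take $f(t,z)=\frac\mu2t^2+\frac\ell2|z|^2$ and $x_0=(1,0)$. The test always holds. Write $x_k=(t_k,z_k)$. Given $y_{k+1}=(t',z')$, set
$$t_{k+1}=\min\{t_k,\ (1-\mu)t'+\sigma\ell|z'|\},\qquad z_{k+1}=\frac{z'+a_k}{1+q}.$$
Here $a_k$ is chosen with $|a_k|=\sigma\mu$, $\langle a_k,Jz_k\rangle=0$ and $\langle a_k,z'\rangle\ge0$.

Define $p_k=t_{k-1}-t_k\ge0$ and the Chetaev-type instability function $V_k=\langle Jz_k,z_k-z_{k-1}\rangle$. Both vanish at $k=0$. We use two intermediate results.

(a) $V_{k+1}\ge(1+\sigma^2/5)\beta_kV_k+\sigma^5\mu^2/20$.

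(b) $p_k\le(M+1)\mu$ for every $k$.

By (b), the first coordinates of $x_k$ and $y_k$ are at least $\frac12$ throughout the stated range. It remains to check the errors $e=x_{k+1}-y_{k+1}+\nabla f(y_{k+1})$ there. The first coordinate of $e$ lies in $[0,\sigma\ell|z'|]$. The second has modulus at most $2\sigma\ell|z'|+\sigma\mu$. Hence
$$\|e\|\le3\sigma\ell|z'|+2\sigma\mu t'\le\tfrac\delta2\|\nabla f(y_{k+1})\|.$$
Since $\delta\le1$, this implies $\|e\|\le\delta\|y_{k+1}-x_{k+1}\|$.

**Proof of (a).** Write $z=z_{k+1}$, $u=z_{k+1}-z_k$ and $E=|u|^2+\lambda|z|^2$, so that $E\ge\sigma|u||z|$. The update reads $u=\beta_k(z_k-z_{k-1})+a_k-qz$. Since $\langle J,q\rangle=-\sigma\lambda$,
$$V_{k+1}=\beta_kV_k+\sigma E+\langle Ju,qz\rangle\ge\beta_kV_k+\tfrac\sigma2E.$$
In particular, $V_{k+1}\ge\beta_kV_k\ge0$ by induction. We bound the two halves of $\frac\sigma2E$ separately. From $V_{k+1}\le|J|E/\sigma$ we get $\frac\sigma4E\ge\frac{\sigma^2}5\beta_kV_k$. From $|z|\ge\sigma\mu/|1+q|$ we get $\frac\sigma4E\ge\sigma^5\mu^2/20$.

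**Proof of (b).** Since $t'\le1$,
$$p_{k+1}\le(\beta_kp_k+\mu-\sigma\ell|z'|)_+.\tag{4.6}$$
Suppose that $k$ is the first index with $p_k>(M+1)\mu$. For $0\le j<k$, let $\pi_j=\beta_{k-1}\cdots\beta_{k-j}\le1$, with $\pi_0=1$. By (4.6), $p_k\le\mu\sum_j\pi_j$, so $\sum_{j\ge M}\pi_j>1$. Iterating (a) gives
$$V_k\ge(1+\sigma^2/5)^M\,\frac{\sigma^5\mu^2}{20}\ge\frac{\sigma^{-10}\mu^2}{20}\ge500\,\sigma^{-6}\mu^2.$$

On the other hand, (4.6) gives $p_{k-1}>M\mu$. Both $p_{k-1}$ and $p_{k-2}$ are at most $(M+1)\mu$. So (4.6) forces $\sigma\ell|z'|\le2\mu$ in the two steps that produce $x_{k-1}$ and $x_k$. It follows that $|z_{k-1}|,|z_k|\le10\sigma^{-3}\mu$. Then $V_k\le202\,\sigma^{-6}\mu^2$, a contradiction. $\square$

In particular, a rule of this kind that always halves the distance to the minimizer within $O(\sqrt\kappa)$ steps requires $\delta=O(\kappa^{-1/4}\sqrt{\ln\kappa})$.
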